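# Exact Conditions for the Optimality of the Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine on which graphs of databases the exponential mechanism minimizes the average error at every privacy level. Aldà and Simon proved that a transitive automorphism group together with a regular layer sequence is sufficient. We give a necessary and sufficient condition, for an arbitrary loss function of the distance, which requires neither property. We then show that the graph of zero-sum integer vectors has the normalized matching property. This yields their conjecture on sorted histograms in a sharp form: on large databases, the exponential mechanism with a rounding step is optimal up to a factor $1+o(1)$. Finally, we prove that under transitivity alone its error can be exponentially larger than the optimum, but no worse.

## 1 Introduction

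Differential privacy [9] requires that the exchange of one record changes the distribution of the released information only slightly. The exponential mechanism [17] achieves this by making the probability of an answer decay exponentially with its error. When the possible answers form a graph and the error is the graph distance, the best mechanism is the solution of a linear program. Aldà and Simon [1, Theorem 1] showed that the exponential mechanism solves this program if the graph has a transitive automorphism group and a regular layer sequence. Histograms violate these assumptions. Aldà and Simon conjectured that approximate optimality nevertheless holds for large databases, verified this for the path, and left sorted histograms open.

In this paper, we first replace their assumptions by an exact criterion (Theorem 1). We also characterize a stronger form of optimality, which covers all non-decreasing losses at once, by the normalized matching property. Our main technical result is that the root lattice $A_n$, which describes histograms away from the boundary, has this property although its layers are not regular (Theorem 2). From this we obtain the exact limit of the optimal error for histograms, sorted histograms and their largest entries, for every number of record types and every $\varepsilon$, with an explicit rate (Theorem 3). Finally, we show that transitivity alone does not even guarantee approximate optimality (Theorem 4).

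**Related Work.** Apart from [1], the closest result is due to Alvim et al. [2]. They prove optimality for the 0/1 loss on distance-regular graphs and on a class of vertex-transitive graphs. Both results are special cases of Theorem 1. Holohan et al. [15] treat categorical data, and Rassouli and Varasteh [18] find the minimax error probability for a single count. Ghosh et al. [12] prove universal optimality for a single count, which corresponds to our case $n=1$. Brenner and Nissim [4] show that optimality for all priors is impossible for histograms; like [1], we use the uniform prior. Boedihardjo et al. [3] obtain approximate optimality on connected metric spaces, at the price of a constant factor in the privacy parameter. We always compare mechanisms at the same $\varepsilon$, unless stated otherwise. Geng et al. [11] find optimal noise for low-dimensional queries without a constraint on the sum of the coordinates. The zero-sum noise of Section 5 is an instance of the generalized Laplace mechanism of Dharangutte et al. [8]. Our contribution there is its exact optimality in every dimension.

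## 2 Preliminaries

Let $G=(\mathcal K,E)$ be a connected graph with distance $d$. Unless stated otherwise, it has $K<\infty$ nodes. The *layer* $S_k(y)$ consists of the nodes at distance $k$ from $y$, and $s_k(y)=|S_k(y)|$. We set $\gamma=e^{-\varepsilon}\in(0,1)$. A vector $q\ge 0$ on $\mathcal K$ is *admissible* if $q(x')\ge\gamma q(x)$ for all adjacent $x,x'$.

**Definition 1 ([9,1]).** *A mechanism $p$ assigns to each input $x\in\mathcal K$ a distribution $p(\cdot|x)$ on $\mathcal K$. It is $\varepsilon$-differentially private, or* feasible, *if every column $p(y|\cdot)$ is admissible.*

The *error distribution* of $p$ and its *cost* under a loss $\ell:\mathbb N_0\to\mathbb R$ are
$$\nu_p(k)=\frac1K\sum_{y}\sum_{x\in S_k(y)}p(y|x)\qquad\text{and}\qquad f_\ell(p)=\sum_k\nu_p(k)\ell(k).$$
Let $\mathrm{OPT}_\ell$ be the least cost of a feasible mechanism. A mechanism is *optimal* if it is feasible and has this cost. For $\ell(k)=k$, the loss studied in [1], we omit the subscript.

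**Definition 2 ([17]).** *The exponential mechanism is $p_{\exp}(y|x)=\gamma^{d(x,y)}/Z_x$, where $Z_x=\sum_k s_k(x)\gamma^k$.*

This mechanism is always $2\varepsilon$-differentially private [17]. The graph is *distance degree regular* (DDR) if $s_k=s_k(y)$ does not depend on $y$. In that case $Z=Z_x$ is constant, and $p_{\exp}$ has error distribution $\nu(k)=s_k\gamma^k/Z$. Every graph with a transitive automorphism group is DDR.

We will use Chebyshev's sum inequality: two non-decreasing functions of the same random variable have non-negative covariance.

## 3 Optimal Mechanisms and Normal Layer Sequences

A set $U\subseteq\mathcal K$ is a *$y$-upset* if, together with any node in $S_k(y)$, it contains all neighbors of that node in $S_{k+1}(y)$. Its *profile* is the function $u(k)=|U\cap S_k(y)|/s_k(y)$, defined on the non-empty layers. We say that $G$ has a *normal layer sequence* w.r.t. $y$ if all $y$-upsets have non-decreasing profiles. This is the normalized matching property of Graham and Harper [13] for the order defined by the shortest paths from $y$.

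The usual way of verifying it is by flows. A *uniform flow* between consecutive layers is a non-zero, non-negative weighting of the edges between them such that nodes in the same layer have the same total weight.

**Lemma 1.** *Suppose that there is a uniform flow between $S_k(y)$ and $S_{k+1}(y)$. Let $h(x')\ge h(x)$ for all adjacent $x\in S_k(y)$ and $x'\in S_{k+1}(y)$. Then the average of $h$ on $S_{k+1}(y)$ is at least its average on $S_k(y)$. In particular, if such flows exist for all $k$, the layer sequence is normal.*

*Proof.* Draw an edge with probability proportional to its weight. Each endpoint is uniformly distributed on its layer. For the last statement, take $h=1_U$. □

A layer sequence is *regular* [1] if nodes in the same layer have equally many neighbors in the preceding layer, and equally many in the following one. This says that the constant weighting is a uniform flow. Hence regular layer sequences are normal.

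The next three lemmas describe the feasible mechanisms.

**Lemma 2.** *The exponential mechanism is feasible for every $\varepsilon>0$ if and only if $G$ is DDR.*

*Proof.* If $Z_x$ is constant, feasibility follows from the triangle inequality. Conversely, for adjacent $x,x'$, the constraint $p_{\exp}(x|x')\ge\gamma p_{\exp}(x|x)$ reads $Z_x\ge Z_{x'}$. By symmetry and connectivity, $Z_x$ is constant. If this holds for all $\gamma$, the polynomials $Z_x$ have the same coefficients. □

**Lemma 3.** *If $G$ is DDR and $p$ is feasible, then $\nu_p/\nu$ is a non-negative combination of profiles.*

*Proof.* Fix $y$. By admissibility, the superlevel sets of $x\mapsto p(y|x)\gamma^{-d(x,y)}$ are $y$-upsets. This function is therefore a non-negative combination of indicators of $y$-upsets. Now use $\sum_{x\in S_k(y)}\gamma^k1_U(x)=Z\nu(k)u(k)$ and sum over $y$. □

For the converse we use symmetrization, as in [1,2]. Suppose that the automorphism group is transitive. For an admissible $q\ne0$ and a node $y$, put $p(y'|x)=c\sum_{\sigma:\,\sigma(y')=y}q(\sigma(x))$, where $\sigma$ ranges over automorphisms. The columns are admissible, and the row sum $c\sum_\sigma q(\sigma(x))$ does not depend on $x$. For a suitable $c$ we obtain a feasible mechanism with
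$$\nu_p(k)\;\propto\sum_{x\in S_k(y)}q(x).\tag{1}$$

**Lemma 4.** *Let $G$ be DDR. Suppose that its automorphism group is transitive or that the matrix $\Gamma=(\gamma^{d(x,y)})_{x,y}$ is invertible. Then, for every profile $u$, some feasible $p$ satisfies $\nu_p/\nu=\alpha+\beta u$ with constants $\alpha\in\mathbb R$ and $\beta>0$.*

*Proof.* Let $u$ belong to the $y$-upset $U$. Put $\eta=1/\gamma-1$ and $q(x)=\gamma^{d(x,y)}(1+\eta1_U(x))$. Along an edge within a layer, $q$ changes by a factor in $\{\gamma,1,1/\gamma\}$. Along an edge to the next layer, it changes by a factor in $\{\gamma,1\}$. Thus $q$ is admissible, and (1) settles the transitive case.

In the other case, let $v=\Gamma^{-1}q$ and define
$$p(y'|x)=(1/Z-\tau v_{y'})\,\gamma^{d(x,y')}+\tau q(x)1_{\{y'=y\}}.$$
All rows sum to 1, and all columns are admissible for small $\tau>0$. Summing over layers gives the assertion with $\beta=\tau\eta Z/K$. □

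We call $p_{\exp}$ *strongly optimal* if it is feasible and $\nu_p/\nu_{p_{\exp}}$ is non-decreasing for every feasible $p$. By Chebyshev's inequality, it is then optimal for all non-decreasing losses simultaneously. We can now state the characterization.

**Theorem 1.** *Let $G$ be any finite connected graph.*

1. *Let $\ell$ be any loss. The exponential mechanism is optimal for every $\varepsilon>0$ if and only if $G$ is DDR and $\mathrm{Cov}_\nu(u,\ell)\ge0$ for all profiles $u$ and all $\gamma\in(0,1)$. For $\ell(k)=k$, the covariance condition says that $p_{\exp}(U|y)$ is non-decreasing in $\gamma$ for every $y$ and every $y$-upset $U$.*
2. *The exponential mechanism is strongly optimal for every $\varepsilon>0$ if and only if $G$ is DDR and has a normal layer sequence w.r.t. every node.*

*Proof.* By Lemma 2, we may assume that $G$ is DDR. Since $\nu_p/\nu$ has mean 1 under $\nu$,
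$$f_\ell(p)-f_\ell(p_{\exp})=\mathrm{Cov}_\nu(\nu_p/\nu,\ell).$$
Lemma 3 now shows that both conditions are sufficient. Lemma 4 shows that they are necessary at every $\gamma$ with $\det\Gamma\neq0$. This determinant is a polynomial in $\gamma$ with constant term 1, so it has finitely many roots. The covariance condition extends to these by continuity, and normality does not depend on $\gamma$. Finally, $p_{\exp}(U|y)=\sum_k\nu(k)u(k)$, and the derivative of this sum w.r.t. $\ln\gamma$ is the covariance of $u(k)$ and $k$. □

Under the assumptions of Lemma 4, the same proof shows that the covariance condition decides optimality at each single $\varepsilon$. Part 2 contains Theorem 1 of [1]. For the 0/1 loss the covariance condition always holds, because the only $y$-upset containing $y$ is $\mathcal K$. This recovers the result of [2].

*Example 1.* The exponential mechanism is strongly optimal on every Cartesian product of distance-regular graphs. Each factor is DDR and has regular layer sequences with log-concave layer sizes [5, Sect. 4.1]. The product is then DDR, and its shortest-path order is the product of the orders of the factors. A product of ranked orders with the normalized matching property and log-concave rank numbers has both properties again [14,16]. This class contains the Chang graphs, which are not vertex-transitive. It also contains the graphs of databases whose records range over domains of different sizes, where the layers are not regular.

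*Example 2.* Let $A_n$ be the infinite graph on $\{x\in\mathbb Z^{n+1}:\sum_i x_i=0\}$ in which two vectors are adjacent if they differ by some $e_i-e_j$. Its edges describe record exchanges, and $d(x,y)=\frac12\|x-y\|_1$. For $n\ge2$ the layers are not regular. For instance, $(2,-2,0)$ has one neighbor in $S_1(0)$, whereas $(2,-1,-1)$ has two.

**Theorem 2.** *For every $n\ge1$, there is a uniform flow between any two consecutive layers of $A_n$. Hence $A_n$ has a normal layer sequence w.r.t. every node.*

## 4 Proof of Theorem 2

By translation, we may take the start node $0$. The flow between $S_0$ and $S_1$ is trivial, so fix $k\ge1$ and put $t=n+1$. We will move mass from $S_{k+1}$ to $S_k$ in two half-steps, each of which changes one coordinate. A simple choice of these half-steps gives too much mass to vectors with many zeros. We begin by constructing a correction for this.

Let $c_a=\binom{k-1}{a-1}/a!$ for $1\le a\le k$, and $c_a=0$ otherwise. Then
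$$\frac{c_{a-1}}{c_a}=\frac{a(a-1)}{k+1-a}\qquad(1\le a\le k).\tag{2}$$
So $(c_a)$ is log-concave. The convolution $w_r=\sum_{a+b=r}c_ac_b$ is therefore log-concave as well, and it is positive exactly for $2\le r\le2k$. Thus $h_r=w_{r-1}/w_r$ is non-decreasing on this range. Put $r^*=\min\{t,2k\}$.

**Lemma 5.** *There are a constant $C$ and numbers $\kappa_1,\dots,\kappa_{r^*}\in[0,1]$ with $\kappa_1=\kappa_{r^*}=0$ such that*
$$(t-r)(1-\kappa_r)+h_r\kappa_{r-1}=C\qquad(2\le r\le r^*).\tag{3}$$

*Proof.* Let $\theta_r=w_r/(t-r)!$ for $1\le r\le r^*$. Then $\theta_1=0$ and $\theta_rh_r=(t-r+1)\theta_{r-1}$. Define
$$\bar r=\frac{\sum_r r\theta_r}{\sum_r\theta_r},\qquad C=t-\bar r,\qquad\Phi_r=\sum_{i\le r}\theta_i(\bar r-i).$$
The increments of $\Phi$ are first non-negative and then non-positive, and $\Phi_1=\Phi_{r^*}=0$. Hence $\Phi\ge0$. Set $\kappa_r=\Phi_r/((t-r)\theta_r)$ for $1<r<r^*$. Multiplied by $\theta_r$, the left-hand side of (3) becomes
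$$(t-r)\theta_r-\Phi_r+\Phi_{r-1}=\theta_rC.$$

It remains to show that $\kappa_r\le1$, i.e., that $\Delta_r=(t-r)\theta_r-\Phi_r$ is non-negative. We have $\Delta_1=0$, $\Delta_{r^*}\ge0$ and
$$\Delta_r-\Delta_{r-1}=\theta_r(C-h_r).$$
Since $h_r$ is non-decreasing, these increments can change sign only from positive to negative. Hence $\Delta\ge0$. □

Call a pair $(a,b)$ *proper* if $1\le a,b\le k$ and $a+b\le t$.

**Lemma 6.** *There are functions $\varphi,\psi:\mathbb Z^2\to[0,1]$, vanishing outside the proper pairs and satisfying $\varphi(a,k)=\psi(k,b)=0$, such that for every proper pair*
$$(t-a-b)\bigl(1-\varphi(a,b)-\psi(a,b)\bigr)+\frac{c_{b-1}}{c_b}\varphi(a,b-1)+\frac{c_{a-1}}{c_a}\psi(a-1,b)=C.\tag{4}$$

*Proof.* We use the two-variable case of Efron's monotonicity theorem [10] and recall its argument. For $2\le r\le 2k$, let $(Y_r,Y'_r)$ take the value $(a,r-a)$ with probability $c_ac_{r-a}/w_r$. By log-concavity, the likelihood ratio $c_{r+1-a}/c_{r-a}\in[0,\infty]$ is non-decreasing in $a$. So $Y_{r+1}$ stochastically dominates $Y_r$. By symmetry, $Y'_{r+1}$ dominates $Y'_r$, which means that $Y_r+1$ dominates $Y_{r+1}$. In the quantile coupling of $Y_r$ and $Y_{r+1}$, exactly one component of the pair therefore increases by 1 and the other stays fixed.

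For a proper pair with $r=a+b<r^*$, let $\varphi(a,b)$ be $\kappa_r$ times the conditional probability that $(a,b)$ moves to $(a,b+1)$ in this coupling. Let $\psi(a,b)=\kappa_r-\varphi(a,b)$. All other values are zero. Since $c_{k+1}=0$, we have $\varphi(a,k)=\psi(k,b)=0$.

For every proper pair with sum $r$, the coupling of the sums $r-1$ and $r$ gives
$$c_ac_{b-1}\,\varphi(a,b-1)+c_{a-1}c_b\,\psi(a-1,b)=\kappa_{r-1}w_{r-1}\cdot\frac{c_ac_b}{w_r}.$$
(For $r=2$, both sides vanish.) Dividing by $c_ac_b$ reduces (4) to (3). □

*Proof of Theorem 2.* Let $X_{i,j}$ be the set of vectors in $\mathbb Z^t$ whose positive entries sum to $i$ and whose negative entries sum to $-j$. Thus $S_k=X_{k,k}$. A vector has *type* $(a,b)$ if it has $a$ positive and $b$ negative entries.

*First half-step.* Every $x\in S_{k+1}$ starts with mass $2(k+1)^2$. For each non-zero entry $x_i$, it sends $(k+1)|x_i|$ to $x-\mathrm{sgn}(x_i)e_i$. This uses up its mass. A vector $z\in X_{k,k+1}$ of type $(a,b)$ receives
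$$(k+1)\sum_{i:\,z_i\ge0}(z_i+1)=(k+1)(k+t-b).\tag{5}$$

*Second half-step.* For each $j$ with $z_j<0$, this vector $z$ sends to $z+e_j\in S_k$ the mass $\alpha(a,b)(|z_j|-1)+\beta(a,b)$, where
$$\alpha(a,b)=k+t+\frac{n\,b\,\varphi(a,b-1)}{k+1-b},\qquad\beta(a,b)=n\bigl(1-\varphi(a,b-1)\bigr).$$
If $b=k+1$, then $\varphi(a,b-1)=0$ and the fraction is read as 0. These masses are non-negative because $0\le\varphi\le1$. Their total is
$$(k+1-b)\,\alpha(a,b)+b\,\beta(a,b)=(k+1-b)(k+t)+nb=(k+1)(k+t-b),$$
in agreement with (5). The vectors in $X_{k+1,k}$ are treated in the same way, with the signs exchanged and with $a$ and $\psi(a-1,b)$ in place of $b$ and $\varphi(a,b-1)$.

*The mass received.* Let $x\in S_k$ have type $(a,b)$, which is a proper pair, and put $\zeta=t-a-b$. Its senders in $X_{k,k+1}$ are the vectors $x-e_j$ with $x_j\le 0$. Of these, $b$ have type $(a,b)$ and $\zeta$ have type $(a,b+1)$. Together they contribute
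$$k\,\alpha(a,b)+b\,\beta(a,b)+\zeta\,\beta(a,b+1)=k(k+t)+n\Bigl(b+\zeta-\zeta\varphi(a,b)+\frac{b(b-1)}{k+1-b}\,\varphi(a,b-1)\Bigr).$$
Add the corresponding contribution of $X_{k+1,k}$ and apply (2) and (4). The total is
$$2k(k+t)+n(t+C),$$
which does not depend on $x$.

Finally, at each intermediate vector, split every incoming portion in proportion to the outgoing ones. Each resulting route lowers one positive entry and raises one negative entry, so its ends are adjacent in $A_n$. All nodes of $S_{k+1}$ send the same mass, and all nodes of $S_k$ receive the same mass. This is a uniform flow. □

## 5 An Application: Histograms and Sorted Histograms

An *$(N,T)$-histogram* is a vector in $\mathbb N_0^T$ with sum $N$, where $T\ge2$ and $N\geq 1$. We consider the graphs of Examples 1 and 2 in [1]. Their nodes are the values of a map $\pi$ on histograms, and two distinct nodes are adjacent if they arise from neighboring databases. In each case, the nodes are the integer points of a polytope $P$ in the hyperplane $\mathcal H=\{v\in\mathbb R^{n+1}:\sum_iv_i=N\}$.

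- *Histograms.* Here $n=T-1$, the map $\pi$ is the identity, and $P=\{v\in\mathcal H:v\ge0\}$.
- *The $n$ largest counts, for $1\le n\le T-1$.* Here $\pi$ sorts the entries decreasingly and replaces the last $T-n$ of them by their sum. We have $P=\{v\in\mathcal H:v_1\ge\dots\ge v_n,\ 0\le v_{n+1}\le(T-n)v_n\}$. The case $n=T-1$ gives the sorted histograms.

We write $\|v\|=\frac12\|v\|_1$. The integer points of $\mathcal H$ form a copy of $A_n$.

**Lemma 7.** *In these graphs, $d(x,y)=\|x-y\|$. Moreover, there is a rounding map $g:\mathcal H\cap\mathbb Z^{n+1}\to\mathcal K$ with $\|g(z)-x\|\le\|z-x\|$ for all $z$ and all $x\in\mathcal K$.*

*Proof.* Let $\lambda$ split the last entry of an integer vector into $T-n$ non-increasing integers that differ by at most 1. Each part is a non-decreasing function of that entry, so $\lambda$ preserves $L_1$-distances. It maps each $x\in\mathcal K$ to a histogram with $\pi(\lambda(x))=x$.

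Neither sorting nor merging entries increases $L_1$-distances. Hence $d(x,y)\ge\|x-y\|$. Conversely, $\|x-y\|$ record exchanges turn $\lambda(x)$ into $\lambda(y)$.

To define $g(z)$, start from $\lambda(z)$. As long as some entry is negative, add 1 to it and subtract 1 from a positive entry. No such step increases the distance to any histogram. At the end, apply $\pi$. □

The *rounded exponential mechanism* draws, on input $x$, a point $z\in\mathcal H\cap\mathbb Z^{n+1}$ with probability $\gamma^{\|z-x\|}/Z$ and returns $g(z)$. As $Z$ does not depend on $x$, it is $\varepsilon$-differentially private. The variable $W=\|z-x\|$ takes the value $k$ with probability $s_k\gamma^k/Z$, where $s_k$ now denotes the layer sizes of $A_n$. Their generating function is known [6]:
$$Z=\sum_{k\ge0}s_k\gamma^k=\frac{1}{(1-\gamma)^n}\sum_{j=0}^n\binom nj^2\gamma^j.\tag{6}$$
Differentiation gives
$$m_n(\gamma):=\mathbb E[W]=\frac{n\gamma}{1-\gamma}+\frac{\sum_j j\binom nj^2\gamma^j}{\sum_j\binom nj^2\gamma^j}.$$

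For the lower bound we separate central from peripheral nodes, as [1] does for the path. A node is *$R$-central* if all integer points of $\mathcal H$ within distance $R$ of it are nodes.

**Lemma 8.** *For every integer $R\ge0$, the fraction of $2R$-central nodes is at least $1-2n(R+n)T^2/N$.*

*Proof.* Put $\rho=N/T^2$. We may assume that $2(R+n)<\rho$. The real vector with entries $(2(T-i)+1)\rho$, $1\le i\le T$, has sum $N$. It remains sorted and non-negative if each entry changes by at most $\rho$. So $P$ contains the ball in $\mathcal H$ of radius $\rho$ around the image $c$ of this vector under $\pi$. Let $P_\xi=c+\xi(P-c)$. By convexity, all points within distance $h$ of $P_\xi$ lie in $P_{\xi+h/\rho}$.

The cell $Q=\{\sum_{i\le n}\tau_i(e_i-e_{n+1}):0\le\tau_i<1\}$ consists of vectors of norm at most $n$. Its translates by the integer points of $\mathcal H$ tile $\mathcal H$. The translates by nodes lie in $P_{1+n/\rho}$, and the translates by $2R$-central nodes cover $P_{1-(2R+n)/\rho}$. Comparing volumes, the fraction is at least
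$$\Bigl(\frac{\rho-2R-n}{\rho+n}\Bigr)^n\ge1-\frac{2n(R+n)}{\rho}.\qquad\square$$

**Theorem 3.** *Let $G$ be one of the above graphs, and let $\ell\ge0$ be non-decreasing. On every input, the rounded exponential mechanism has expected loss at most $\mathbb E[\ell(W)]$. For every integer $R\ge0$,*
$$\mathrm{OPT}_\ell\ \ge\ \Bigl(1-\frac{2n(R+n)T^2}{N}\Bigr)\,\mathbb E[\ell(W)\mid W\le R].\tag{7}$$
*Hence $\mathrm{OPT}_\ell\to\mathbb E[\ell(W)]$ as $N\to\infty$. For $\ell(k)=k$ and $0<\delta<1$,*
$$(1-\delta)\,m_n(\gamma)\le\mathrm{OPT}\le m_n(\gamma)\qquad\text{whenever}\qquad N\ge\frac{12\,T^3\,(T+\ln(2/\delta))}{\delta(1-\gamma)}.$$

*Proof.* The upper bound follows from Lemma 7. Let $p$ be feasible and put $M=\mathbb E[\ell(W)\mid W\le R]$. Note that $\ell(k)\ge M$ for $k>R$. We claim that every $y$ satisfies
$$\sum_xp(y|x)\,\ell(d(x,y))\ \ge\ M\sum_{x\ 2R\text{-central}}p(y|x).\tag{8}$$
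If $y$ is not $R$-central, then every $2R$-central node has distance greater than $R$ from $y$, and (8) follows.

If $y$ is $R$-central, its layers up to $R$ and the edges between them are those of $A_n$. Put $a_k=\sum_{x\in S_k(y)}p(y|x)$. By Theorem 2, we may apply Lemma 1 to $h(x)=p(y|x)\gamma^{-d(x,y)}$. So $a_k/(s_k\gamma^k)$ is non-decreasing for $k\le R$. Chebyshev's inequality for $W$ conditioned on $W\le R$ gives $\sum_{k\le R}a_k\ell(k)\ge M\sum_{k\le R}a_k$. Adding the terms with $k>R$ proves (8).

Summing (8) over $y$ and applying Lemma 8 yields (7). The limit follows by letting first $N$ and then $R$ tend to infinity.

Now let $\ell(k)=k$ and $\tau=\gamma/(1-\gamma)$. By (6), $Z=\sum_j\binom nj^2\tau^j(1+\tau)^{n-j}$. Therefore $\sum_kks_k\gamma^k=\tau(1+\tau)\,dZ/d\tau$ is a polynomial in $\tau$ of degree $n+1\le T$ with non-negative coefficients. Replacing $\gamma$ by $2\gamma/(1+\gamma)$ doubles $\tau$, so
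$$\mathbb E\Bigl[W\Bigl(\frac2{1+\gamma}\Bigr)^W\Bigr]\le2^Tm_n(\gamma)\qquad\text{and hence}\qquad\mathbb E[W1_{\{W>R\}}]\le2^Te^{-(1-\gamma)(R+1)/2}\,m_n(\gamma).$$
Choose $R=\lfloor2\Lambda\rfloor$ with $\Lambda=(T+\ln(2/\delta))/(1-\gamma)$. Then $M\ge\mathbb E[W1_{\{W\le R\}}]\ge(1-\delta/2)m_n(\gamma)$. Since $R+n\le3\Lambda$, the first factor in (7) is at least $1-\delta/2$. □

For $n=1$ we recover the value $2\gamma/(1-\gamma^2)$ found in [1] for the path. Because the upper bound holds on every input, Theorem 3 applies to the worst-case expected loss as well. We do not claim that the threshold for $N$ is best possible.

The statements of [1, Sect. 5] on the mechanism without rounding also extend to all these graphs.

**Corollary 1.** *For fixed $T$, $n$ and $\varepsilon$, we have $f(p_{\exp})/\mathrm{OPT}\to1$ as $N\to\infty$. For the $\varepsilon$-differentially private variant with $\sqrt\gamma$ in place of $\gamma$, the ratio tends to $m_n(\sqrt\gamma)/m_n(\gamma)$, which approaches $2$ as $\varepsilon\to0$.*

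*Proof.* On every input, the expected error of $p_{\exp}$ is at most $Zm_n(\gamma)$. On $R$-central inputs, it lies between $\sum_{k\le R}ks_k\gamma^k/Z$ and $Zm_n(\gamma)/\sum_{k\le R}s_k\gamma^k$. Both bounds tend to $m_n(\gamma)$ as $R\to\infty$, so Lemma 8 gives $f(p_{\exp})\to m_n(\gamma)$. Now apply Theorem 3 and note that $m_n(\gamma)\sim n/\varepsilon$ as $\varepsilon\to0$. □

## 6 Transitivity Alone: an Exponential Gap

For the 0/1 loss, the exponential mechanism is optimal on every DDR graph. We close by showing how far this is from being true for the average distance.

**Theorem 4.**

1. *Every DDR graph satisfies $f(p_{\exp})\le\mathrm{OPT}\cdot e^{\varepsilon\,\mathrm{OPT}}$.*
2. *Let $\varepsilon=\ln2$. For every sufficiently large integer $r$, there is a graph with a transitive automorphism group on which $\mathrm{OPT}\le14r+O(1)$ and $f(p_{\exp})\ge\frac12\cdot2^{r/40}$.*

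*Proof of part 1.* By averaging, some column $p(y|\cdot)$ of an optimal mechanism, normalized to a probability vector $q$, satisfies $c:=\sum_xq(x)d(x,y)\le\mathrm{OPT}$. Let $z$ maximize $q$. The distances from $y$ and from $z$ form the same multiset. Admissibility and the rearrangement inequality give
$$c\ \ge\ q(z)\sum_x\gamma^{d(x,z)}d(x,y)\ \ge\ q(z)\sum_x\gamma^{d(x,z)}d(x,z)=q(z)\,Z\,f(p_{\exp}).$$
By Jensen's inequality, $q(z)Z\ge\sum_xq(x)\gamma^{d(x,y)}\ge\gamma^c$. Hence $f(p_{\exp})\le ce^{\varepsilon c}$. □

Part 2 builds on a standard observation about product sets in non-commutative groups [19]: for a subgroup $H$, a double coset $HgH$ can be much larger than a coset $Hg$.

*Proof of part 2.* Put $w=\lfloor2^{r/10}/r\rfloor$ and $L=wr$. We first define a lamplighter graph $F$. A node consists of a position $i\in\mathbb Z_{2L}$ and a configuration of $2L$ binary lamps indexed by $\mathbb Z_{2L}$. The *window* at $i$ is $\{i,\dots,i+L-1\}$. It splits into $r$ *combs* of $w$ lamps each, one for each residue class modulo $r$. There are two kinds of edges:

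- A *move* changes the position by $\pm1$.
- A *switch* changes the lamps arbitrarily on one comb of the current window.

Rotations and additions of fixed configurations act transitively on $F$. Let $o$ be the node at position 0 with all lamps off. Let $H$ consist of the $2^L$ nodes at position 0 whose lamps are off outside the window at 0. All of them are within distance $r$ of $o$.

Consider a path that starts at position 0 and visits an arc of $u+1$ positions. It makes at least $u$ moves. The lamps it can reach form an arc of $L+\min\{u,L\}$ lamps. Of these, $w+n_j$ belong to class $j$, where the $n_j\geq 0$ sum to $\min\{u,L\}$ and differ by at most 1. For given $u$, there are at most $(u+1)^2$ choices of the visited arc and the final position.

Let $J$ be the Hamming graph on words of length $14r$ over an alphabet of size $B$. Let $G$ be the strong product of $F$ and $J$, so that its distance is the maximum of the distances in the two factors. Its automorphism group is transitive. Below, $x$ ranges over the nodes of $F$.

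*The optimum.* Let $x\notin H$, and take a shortest path from $H$ to $x$. It has $u\ge1$. If $x$ has lit lamps outside the window at 0 in exactly $b$ classes, then $b\le u$ and $d(x,H)\ge u+b$. As $k2^{-k}$ is non-increasing on the positive integers, $d(x,H)2^{-d(x,H)}\le2u\,2^{-u-b}$. Therefore
$$\begin{aligned}\sum_xd(x,H)\,2^{-d(x,H)}&\le2^L\sum_{u=1}^{2L-1}2u(u+1)^2\,2^{-u}\prod_{j}\Bigl(1+\frac{2^{n_j}-1}2\Bigr)\\&\le2^L\sum_{u=1}^{2L-1}2u(u+1)^2\,(3/4)^{\min\{u,r\}}=O(2^L).\end{aligned}$$
The last step uses $L^4\le2^{0.4r}\le(4/3)^r$.

The vector $q(x,z)=2^{-d(x,H)}$ is admissible on $G$, and $\sum_x2^{-d(x,H)}\ge2^L$. The distance from $(x,z)$ to a fixed node $(o,z_0)$ is at most $14r+d(x,H)$. By (1), $\mathrm{OPT}\le14r+O(1)$, uniformly in $B$.

*The exponential mechanism.* As $B\to\infty$, almost all words have distance $14r$ from $z_0$. So $f(p_{\exp})$ tends to the mean of $D(x)=\max\{14r,d(x,o)\}$ under the weights $2^{-D(x)}$.

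Let $14r<u\le L$. Using at most $r$ switches at position 0, then $u$ moves, and then at most $r$ further switches, we reach $2^{L+u}$ nodes at position $u$. The total weight is therefore at least
$$(L-14r)\,2^{L-2r}.\tag{9}$$

Next we bound the weight of the nodes with $d(x,o)\le\theta:=2^{r/40}$. Group them by the visited arc and the final position of a shortest path from $o$. There are at most $(\theta+1)^3$ groups. A group with $u\le12r$ has weight at most $2^{L+u}2^{-14r}\le2^{L-2r}$.

In any other group, all $n_j$ are at least 12. Within class $j$, one configuration needs no switch. At most $(n_j+1)2^w$ can be produced by one switch, since at most $n_j+1$ combs are available. The remaining ones, at most $2^{w+n_j}$, need two or more switches. The weight of the group is thus at most
$$2^{-u}\prod_j\bigl(1+(n_j+1)2^{w-1}+2^{w+n_j-2}\bigr)\le2^{L-2r}\prod_j\bigl(1+(n_j+2)2^{1-n_j}\bigr)\le2^{L-2r}\,2^{r/100},$$
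because $1+14\cdot2^{-11}<2^{1/100}$. By (9), the nodes with $d(x,o)\le\theta$ carry at most a fraction
$$\frac{(\theta+1)^3\,2^{r/100}}{L-14r}=O(2^{-0.015r})$$
of the total weight. The mean of $D$ is therefore at least $(1-o(1))\theta$. Choosing $B$ large enough completes the proof. □
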